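# Efficient Reinforcement Learning in Most Factored MDPs, Without a Planner

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a reinforcement learning algorithm for factored MDPs that reaches near-optimal average return in time polynomial in the number of parameters of the dynamic Bayesian network (DBN). Unlike the DBN-E³ algorithm of Kearns and Koller, it calls no planning oracle, and its running time involves no mixing time. For a fixed number of actions and any fixed positive lower bound on the conditional probabilities, it succeeds for all but a small fraction of parameter settings. The graph on the $n$ variables can be arbitrary, provided that on the order of $\log\log n$ variables are common parents, or that the parameters vary with a period on the order of $\log n$. The algorithm also succeeds on every such MDP in which random actions preserve a product distribution. In that class we show that all policies mix in $O(\log n)$ steps.

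## 1 Introduction

Kearns and Koller (1999) showed that an MDP whose transitions are given by a DBN (a *DBN-MDP*) can be learned from a number of actions polynomial in the number of its parameters. Their DBN-E³ algorithm has two costs that may still be exponential in the number $n$ of state variables. It calls a planner, although planning is intractable in the worst case [Allender *et al.*, 2002]. Its running time also depends on a mixing time, which can be exponential even when all entries of the conditional probability tables (CPTs) are bounded away from zero. Kearns and Koller raised the possibility that slow mixing is typical. They excluded it for dependency graphs with small strongly connected components, under suitably simple policies.

We remove both costs for typical parameters. Fix the number of actions and a lower bound $p>0$ on the CPT entries, and draw the rows of the CPTs independently, for instance uniformly. Under mild conditions on the parent sets, we show that looking $O(\log(1/\epsilon))$ steps ahead is $\epsilon$-optimal for the infinite-horizon average return. The depth does not depend on $n$. This gives a learning algorithm whose entire computation is polynomial in the number of parameters and $1/\epsilon$.

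One sufficient condition is that about $\log\log n$ variables be parents of all variables, the rest of the graph being arbitrary. If the tables vary with time, no condition on the graph is needed. We place no bound on treewidth or component size, and we assume no form for the value function. Since $p$ can be arbitrarily small, interactions between variables can be arbitrarily strong.

The reason is that a controller with $A$ actions can remove at most $\log A$ nats of entropy per step, while noise restores a fixed fraction of whatever is missing. Unless the tables are themselves arranged to remove entropy, the relevant state distributions stay within a constant number of nats of a product distribution. We show that value iteration contracts on such distributions at a rate independent of $n$. The same argument covers a class of non-random DBN-MDPs, for which it bounds the mixing time of every policy.

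## 2 Preliminaries

A state $\mathbf x$ assigns values to variables $X_1,\dots,X_n$, where $n\ge2$ and each variable has at least two values. There are $A\ge 2$ actions. Under action $a$ the new values are drawn independently, $X_i'$ from the *row* $P_a(X_i'\mid\mathbf u)$ of its CPT, where $\mathbf u$ is the current setting of its parent set. Several actions may share a CPT for the same variable.

The reward $R(\mathbf x)\in[0,1]$ is known and computable in polynomial time. Unless we say otherwise, it need not be a sum of local terms.

We allow $L$ collections of graphs and tables, used cyclically. The tables used at time $t$ are $\theta_t=\theta_{t+L}$, with transition matrices $P_{t,a}$. The *stationary* case $L=1$ is the model of Kearns and Koller. The total number of CPT entries is $\ell$. Throughout, **every CPT entry is at least $p>0$**, so no variable has more than $1/p$ values.

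Policies may be randomized and depend on the history. Put
$$U^\pi(\mathbf x,T)=\frac1T\,\mathbb E\sum_{t=1}^TR(\mathbf x_t),\qquad U^*(T)=\max_{\mathbf x,\pi}U^\pi(\mathbf x,T),$$
where $\mathbf x_1=\mathbf x$. The optimal asymptotic return is $U^*=\limsup_T U^*(T)$. Cutting a long run into blocks shows that $U^*\le U^*(T)$ whenever $L$ divides $T$.

Each class that we study comes with a product distribution $\lambda=\prod_i\lambda_i$, which the learner need not know.

**Definition 2.1:** The tables are *random* if all their rows are independent and every row for $X_i$ has mean $\lambda_i$. The graphs and the reward are fixed before the tables are drawn. ∎

The uniform distribution over all parameter settings with entries at least $p$ is one example. Another is a random deterministic rule followed by a small amount of symmetric noise.

**Definition 2.2:** The *collision number* of a stationary DBN-MDP is
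$$\kappa=\min_{\mathcal W}\sum_{W\in\mathcal W}e^{-p^3|W|/4},$$
where $\mathcal W$ ranges over families of sets of variables such that every parent set contains a member of $\mathcal W$. ∎

If all parent sets share $k$ variables, then $\kappa\le e^{-p^3k/4}$. If each merely has at least $k$ variables, then $\kappa\le nAe^{-p^3k/4}$.

**Definition 2.3:** A fixed stationary DBN-MDP is *balanced* if the uniformly random policy leaves a product distribution $\lambda$ invariant. It is *$r$-balanced* if it differs from a balanced one only in the parents and CPTs of $r$ variables. ∎

For example, place two bits at each node of any network. Let action $a$ map $(\mathbf v,\mathbf w)$ to $(\mathbf w,\mathbf v\oplus f_a(\mathbf w))$, for an arbitrary local rule $f_a$, and then flip each bit with probability $p$. This is a bijection followed by symmetric noise, so it is balanced.

In all these classes $\lambda_i$ is an average of rows, so its entries are at least $p$. We write $D(\mu)=\mathrm{KL}(\mu\|\lambda)$, which is at most $n\log(1/p)$. For a distribution $\mu$, a kernel $P$ and a function $g$, the products $\mu P$, $Pg$ and $\mu g$ have their usual matrix meanings. Logarithms are natural.

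## 3 Overview of DBN-E³ and Later Work

DBN-E³ estimates rows from experience and asks its planner either to earn high return using well-estimated rows or to reach a poorly estimated one. Later algorithms improve the statistics and learn the graph, but keep the planner [Osband and Van Roy, 2014; Xu and Tewari, 2020; Rosenberg and Mansour, 2021]. Efficient alternatives tie their guarantees to a given basis for the value function [Szita and Lőrincz, 2009; Deng *et al.*, 2022], or require weak interactions [Qu *et al.*, 2020].

Kearns and Koller bound mixing times by coupling two copies of the process, one strongly connected component at a time. The bound is exponential in the size of the largest component. A policy that reads the whole state can merge all the variables it affects into one component.

Our analysis is closer to two lines of work on *uncontrolled* systems. The first uses entropy to show that noisy reversible systems forget their initial state [Aharonov *et al.*, 1996]. Marcovici and Taati (2026) prove rapid forgetting for positive-rate cellular automata with an invariant product measure. The separation of a noise factor below, and Lemma 4.1(a), belong to this line. The second shows that noisy quantum circuits with independent random gates behave like shallow circuits, on any architecture [Mele *et al.*, 2024].

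Two difficulties remain. An optimal controller sees the state and knows the tables, so it destroys the invariant measure and makes the dynamics of value functions nonlinear. Section 4.2 handles this. A stationary DBN also reuses its tables forever, so its steps are not independent. Section 4.3 handles that. Our conclusion agrees in spirit with the observation of Laidlaw *et al.* (2023) that many benchmark problems have a short effective horizon.

## 4 The Algorithm and Its Analysis

The algorithm acts at random until it has estimated the tables, and then acts greedily with respect to an $H$-step lookahead. Most of the work lies in showing that a small $H$ suffices.

### 4.1 The Noise Lemma

Let $\eta=p/2$. Let $N$ be the kernel that resamples each $X_i$ from $\lambda_i$ independently with probability $\eta$. Then $\lambda N=\lambda$, and $N^2$ resamples with probability $\eta'=2\eta-\eta^2\le p$. Hence
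$$P_{t,a}=Q_{t,a}N^2, \tag{1}$$
where $Q_{t,a}$ is the DBN obtained by replacing each row $\rho$ for $X_i$ by $(\rho-\eta'\lambda_i)/(1-\eta')$.

We need two known properties of $N$. The second follows from reverse hypercontractivity [Borell, 1982; Mossel *et al.*, 2013]. We include short proofs.

**Lemma 4.1:** *(a) $D(\mu N)\le(1-\eta)D(\mu)$.*

*(b) If $D(\mu),D(\mu')\le d$, then $\sum_{\mathbf x}\min\{\mu N(\mathbf x),\mu'N(\mathbf x)\}\ge\frac12e^{-2d/\eta}$.*

**Proof:** (a) Let $D_i$ be the expected divergence from $\lambda_i$ of the law of $X_i$ given $X_1,\dots,X_{i-1}$, under $\mu$. Then $D(\mu)=\sum_iD_i$. Let $I$ be the random set of variables that are not resampled. Convexity and the chain rule give
$$D(\mu N)\le\mathbb E_I\,\mathrm{KL}(\mu_I\|\lambda_I)\le\mathbb E_I\sum_{i\in I}D_i=(1-\eta)D(\mu).$$

(b) For $f\ge0$ put $\|f\|_\eta=(\mathbb E_\lambda f^\eta)^{1/\eta}$. We claim that
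$$\mathbb E_\lambda\log Nf\ge\log\|f\|_\eta. \tag{2}$$
For one variable, normalize so that $\mathbb E_\lambda f=1$. With $u=\eta+(1-\eta)s$, consider
$$\phi(s)=\log u-\frac{s^\eta-1}{\eta}+\eta(s-1),\qquad \phi'(s)=\frac{1-\eta}{u}+\eta-s^{\eta-1}.$$
For $s\ge1$, the weighted AM–GM inequality gives $(1-\eta)/u+\eta\ge u^{\eta-1}\ge s^{\eta-1}$. For $s\le1$ it gives $s^{1-\eta}\le u\le1$, so $s^{\eta-1}\ge(1-\eta)/u+\eta$. Thus $\phi\ge\phi(1)=0$. Averaging $\phi(f)$ yields $\mathbb E\log Nf\ge(\mathbb Ef^\eta-1)/\eta\ge\log\|f\|_\eta$.

For several variables, write $N=N_1N'$, where $N_1$ acts on $X_1$. Let $F$ be the $\eta$-norm of $f$ over $X_1$ alone. The $\eta$-norm is concave on nonnegative functions, so the one-variable case gives $\mathbb E_{X_1}\log N_1N'f\ge\log N'F$. Induction, applied to $F$, proves (2).

Now let $f=\mu/\lambda$ and $f'=\mu'/\lambda$. By Jensen's inequality, $\mathbb E_\lambda f^\eta=\mathbb E_\mu f^{\eta-1}\ge e^{-d}$. So $\mathbb E_\lambda\log Nf\ge-d/\eta$, and likewise for $f'$. Since $N$ is reversible, the densities of $\mu N$ and $\mu'N$ are $Nf$ and $Nf'$. Using Jensen's inequality twice more,
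$$\mathbb E_\lambda\min\{Nf,Nf'\}\ge\mathbb E_\lambda\frac{Nf\cdot Nf'}{Nf+Nf'}\ge\exp\Big(-\frac{2d}\eta-\mathbb E_\lambda\log(Nf+Nf')\Big)\ge\frac12e^{-2d/\eta}.\qquad∎$$

### 4.2 The Contraction Lemma

A *layer* is a family $K=(K_a)$ of kernels, one per action, determined by a random variable $\theta$ that may be constant. Write $\bar K=A^{-1}\sum_aK_a$. The layer is *$B$-bounded* if $\mathbb E[\lambda\bar K]\le e^B\lambda$ pointwise. If $K$ is $B$-bounded, so is $KN$.

The layers $Q$ in (1) have this property in our classes.

- With random tables, $\mathbb E\,Q_{t,a}(\cdot\mid\mathbf x)=\lambda$ for every $\mathbf x$ and $a$, so we take $B=0$.
- In a balanced model, $\lambda\bar QN^2=\lambda N^2$. The matrix $N$ is invertible, its eigenvalues being powers of $1-\eta$, so $\lambda\bar Q=\lambda$. Changing $r$ variables preserves the marginal of $\lambda\bar Q$ on the others. Hence $\lambda\bar Q\le p^{-r}\lambda$ in an $r$-balanced model, and we take $B=r\log(1/p)$.

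Fix the quantities
$$b=B+\log A,\qquad c=\tfrac12e^{-10b/\eta^2},\qquad m=\big\lceil\eta^{-1}\log\big(n\log(1/p)\big)\big\rceil.$$
Note that $b\ge\log2$, that $c\le\eta/2$, and that $c$ does not depend on $n$. Call a distribution $\mu$ *tame* if $D(\mu)\le4b/\eta$.

The next lemma adapts the entropy bound for feedback control of Touchette and Lloyd (2000). It lets both the state and the action depend on the layer.

**Lemma 4.2:** *Let $K$ be a $B$-bounded layer determined by $\theta$. Let $(\theta,\mathbf x,a)$ have any joint law with the given marginal for $\theta$, and let $\mu_\theta$ be the law of $\mathbf x$ given $\theta$. Draw $\mathbf z$ from $K_a(\cdot\mid\mathbf x)$. Then the unconditional law $\nu$ of $\mathbf z$ satisfies $D(\nu)\le\mathbb E D(\mu_\theta)+b$.*

**Proof:** Compare with the experiment in which $\theta$, $\mathbf x\sim\lambda$ and a uniform action are independent, and $\mathbf z$ is drawn in the same way. The divergence between the two joint laws is at most $\mathbb ED(\mu_\theta)+\log A$. In the second experiment $\mathbf z$ has a law $\lambda'\le e^B\lambda$. So $D(\nu)\le\mathrm{KL}(\nu\|\lambda')+B$, and data processing finishes the proof. ∎

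**Lemma 4.3:** *Let $K^1,\dots,K^m$ be $B$-bounded layers determined by independent variables $\theta^1,\dots,\theta^m$. A controller that knows all of them chooses $\mathbf y_1$ and, adaptively, actions $a_j$. The state $\mathbf y_{j+1}$ is drawn from $K^j_{a_j}N(\cdot\mid\mathbf y_j)$. Then the unconditional law of $\mathbf y_{m+1}$ is tame.*

**Proof:** Let $d_j=\mathbb E\,D(\mathrm{law}(\mathbf y_j\mid\theta^j,\dots,\theta^m))$. Conditioning on $\theta^{j+1},\dots,\theta^m$ does not change the law of $\theta^j$. So Lemmas 4.2 and 4.1(a) give $d_{j+1}\le(1-\eta)(d_j+b)$. As $d_1\le n\log(1/p)$, we get $d_{m+1}\le1+b/\eta\le4b/\eta$. ∎

It therefore suffices to test value functions against tame distributions. Define the *tame span*
$$\mathrm{sp}(g)=\max\{\mu g-\mu'g:\ \mu,\mu'\text{ tame}\}.$$
This is a seminorm, and $\mathrm{sp}(g)\le\max g-\min g$. The following lemma is the main step of the paper.

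**Lemma 4.4:** *(Contraction Lemma) Let $g$ be a fixed function and $K$ a $B$-bounded layer determined by $\theta$. Let $g'$ be a function, depending on $\theta$, such that at every state*
$$\min_aK_aNg\le g'\le\max_aK_aNg.$$
*Then $\mathbb E\,\mathrm{sp}(g')\le(1-c)\,\mathrm{sp}(g)$.*

**Proof:** For each $\theta$, let the tame pair $\mu_\theta,\mu'_\theta$ attain $\mathrm{sp}(g')$. Draw $\mathbf x\sim\mu_\theta$, take the action maximizing $K_aNg(\mathbf x)$, and draw $\mathbf z\sim K_a(\cdot\mid\mathbf x)$. Let $\nu$ be the unconditional law of $\mathbf z$. Define $\nu'$ in the same way from $\mu'_\theta$ and the minimizing action. Then
$$\mathbb E\,\mathrm{sp}(g')\le\nu Ng-\nu'Ng.$$

By Lemma 4.2, $D(\nu)$ and $D(\nu')$ are at most $4b/\eta+b\le5b/\eta$. By Lemma 4.1(b), there are distributions $\sigma,\rho,\rho'$ with
$$\nu N=c\sigma+(1-c)\rho,\qquad \nu'N=c\sigma+(1-c)\rho'.$$
Thus $\mathbb E\,\mathrm{sp}(g')\le(1-c)(\rho g-\rho'g)$, and it remains to show that $\rho$ and $\rho'$ are tame.

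The quantity $cD(\sigma)+(1-c)D(\rho)-D(\nu N)$ is the mutual information between a sample from the mixture and the label of its component. It is at most $\log2\le b$. By Lemma 4.1(a),
$$(1-c)D(\rho)\le(1-\eta)\Big(\frac{4b}\eta+b\Big)+b\le\Big(1-\frac\eta2\Big)\frac{4b}\eta.$$
Since $c\le\eta/2$, the distribution $\rho$ is tame. The same holds for $\rho'$. ∎

### 4.3 The Lookahead Lemma

Define the lookahead values and their increments by
$$V^0_t=0,\qquad V_t^{h+1}=R+\max_aP_{t,a}V^h_{t+1},\qquad\Delta^h_t=V_t^{h+1}-V_t^h.$$
Then $\Delta_t^0=R$, and for $h\ge1$,
$$\min_aP_{t,a}\Delta^{h-1}_{t+1}\le\Delta^h_t\le\max_aP_{t,a}\Delta^{h-1}_{t+1}. \tag{3}$$
So $\Delta_t^h$ takes values in $[0,1]$. It depends only on $\theta_t,\dots,\theta_{t+h-1}$.

Fix $H\ge1$. The *gap* of action $a$ at $(t,\mathbf x)$ is $\max_{a'}P_{t,a'}V^H_{t+1}(\mathbf x)-P_{t,a}V^H_{t+1}(\mathbf x)$. A policy is *$\xi$-greedy* if its expected gap after every history is at most $\xi$. The usual telescoping argument for value iteration [Puterman, 1994] gives, for every policy,
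$$T\,U^\pi(\mathbf x,T)=V_1^H(\mathbf x)-\mathbb EV^H_{T+1}(\mathbf x_{T+1})+\mathbb E\sum_{t=1}^T\big(\Delta^H_t(\mathbf x_t)-\mathrm{gap}_t\big).$$

For given tables, let $\Phi$ be the difference between the largest and smallest values of $\frac1T\mathbb E\sum_{t\le T}\Delta_t^H(\mathbf x_t)$ over all starting states and policies. For every $\mathbf x$ and every $\xi$-greedy $\pi$, we obtain
$$U^\pi(\mathbf x,T)\ge U^*(T)-\frac{2H}T-\Phi-\xi. \tag{4}$$

**Lemma 4.5:** *(Lookahead Lemma) For an $r$-balanced model, and for random tables with $L\ge m+H$,*
$$\mathbb E\Phi\le\frac{m+1}T+(1-c)^H.$$
*For stationary random tables, the same bound holds with the additional term $2(H+m)^3\kappa$.*

**Proof:** Let $\mathbf x_t$ and $\mathbf x'_t$ be the processes attaining the two extremes in $\Phi$. Their starting states and policies depend on all the tables. We bound $\mathbb E[\Delta_t^H(\mathbf x_t)-\Delta_t^H(\mathbf x'_t)]$ for $t\ge m+2$. Each earlier term is at most 1.

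*Periodic and balanced models.* Use the layers $Q_tN$. Any $m+H$ consecutive layers are independent, trivially so if they are constant. By (3) and Lemma 4.4, applied conditionally on the later layers, $\mathbb E\,\mathrm{sp}(\Delta^H_t)\le(1-c)^H$.

Now condition on $\theta_t,\dots,\theta_{t+H-1}$. This fixes $\Delta^H_t$ and leaves the joint law of the preceding $m$ layers unchanged. By Lemma 4.3, the conditional laws of $\mathbf x_t$ and $\mathbf x'_t$ are tame. The expected difference is therefore at most $\mathbb E\,\mathrm{sp}(\Delta_t^H)$.

*Stationary random tables.* Drop the time index from the tables and the value functions. We use the last factor $N$ in (1) to separate the rows read at different times.

A *mask* $\omega$ independently leaves each $X_i$ blank with probability $1-\eta$, and otherwise gives it a value drawn from $\lambda_i$. Write $\omega\circ\mathbf y$ for $\mathbf y$ overwritten by the nonblank values, so that $Ng(\mathbf y)=\mathbb E_\omega\, g(\omega\circ\mathbf y)$. The mask *addresses* a row if the row's parent setting is consistent with it. For each fixed mask, the layer
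$$K^\omega_a(\cdot\mid\mathbf y)=Q_a(\cdot\mid\omega\circ\mathbf y)$$
is $0$-bounded and is determined by the addressed rows.

Two masks *collide* if they address a common row. Independent masks give a particular variable conflicting values with probability at least $\eta^2p=p^3/4$. A collision requires a parent set with no conflict, so it has probability at most $\kappa$. Let $\kappa(\omega)$ be the probability that a fresh mask collides with $\omega$. Then $\mathbb E\kappa(\omega)\le\kappa$.

Put $W^h=NV^h$ and $G^h=N\Delta^h=W^{h+1}-W^h$. We proceed in three steps.

*Step 1: stability.* Suppose that tables $\theta$ and $\theta'$ differ only in rows addressed by $\omega_1,\dots,\omega_j$, and let $\kappa'=\sum_i\kappa(\omega_i)$. We have
$$W^{h+1}(\mathbf y)=\mathbb E_\omega\big[R(\omega\circ\mathbf y)+\max_aK_a^\omega NW^h(\mathbf y)\big].$$
Outside an event of probability at most $\kappa'$, the layer $K^\omega$ is the same for $\theta$ and $\theta'$. Since $0\le W^h\le h$, the errors $e_h=\|W^h_\theta-W^h_{\theta'}\|_\infty$ satisfy $e_{h+1}\le e_h+h\kappa'$, with $e_0=0$. Hence
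$$\|G^h_\theta-G^h_{\theta'}\|_\infty\le e_{h+1}+e_h\le h^2\kappa'. \tag{5}$$

*Step 2: contraction.* For $h\ge1$ let $g_\omega(\mathbf y)=\Delta^h(\omega\circ\mathbf y)$. By convexity, $\mathrm{sp}(G^h)\le\mathbb E_\omega\,\mathrm{sp}(g_\omega)$. By (3), $g_\omega$ lies between the minimum and maximum over $a$ of $K_a^\omega NG^{h-1}_\theta$.

Fix $\omega$, and obtain $\theta'$ from $\theta$ by redrawing the addressed rows. Then $\theta'$ has the same law as $\theta$ and is independent of the addressed rows of $\theta$. By (5), changing $g_\omega$ by at most $h^2\kappa(\omega)$ at each state puts it between the minimum and maximum of $K_a^\omega NG^{h-1}_{\theta'}$, where $K^\omega$ still uses $\theta$. Apply Lemma 4.4 conditionally on $\theta'$, and then average over $\omega$:
$$\mathbb E\,\mathrm{sp}(G^h)\le(1-c)\,\mathbb E\,\mathrm{sp}(G^{h-1})+2h^2\kappa.$$
It follows that $\mathbb E\,\mathrm{sp}(G^H)\le(1-c)^H+2H^3\kappa$.

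*Step 3: tameness.* Generate the first process by drawing $\mathbf y_{s+1}\sim Q_{a_s}N(\cdot\mid\mathbf x_s)$ and setting $\mathbf x_{s+1}=\omega_{s+1}\circ\mathbf y_{s+1}$, with independent masks. Generate the second in the same way, using the same masks. Since $\omega_t$ is independent of $(\theta,\mathbf y_t,\mathbf y_t')$, the quantity to be bounded equals $\mathbb E[G_\theta^H(\mathbf y_t)-G_\theta^H(\mathbf y'_t)]$.

Obtain $\theta'$ by redrawing all rows addressed by $\omega_{t-m},\dots,\omega_{t-1}$. By (5), replacing $G^H_\theta$ by $G^H_{\theta'}$ costs at most $2H^2m\kappa$ in expectation. Two of these masks collide with probability at most $m^2\kappa$.

If none collide, condition on these masks and on $\theta'$. The layers $K^{\omega_{t-m}},\dots,K^{\omega_{t-1}}$ use disjoint sets of rows of $\theta$, all independent of $\theta'$. They are thus independent and $0$-bounded. Moreover, $\mathbf y_{s+1}$ is drawn from $K^{\omega_s}_{a_s}N(\cdot\mid\mathbf y_s)$. By Lemma 4.3, the conditional laws of $\mathbf y_t$ and $\mathbf y'_t$ are tame, while $G^H_{\theta'}$ is fixed.

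Altogether, the expected difference is at most
$$\mathbb E\,\mathrm{sp}(G^H)+2H^2m\kappa+m^2\kappa\le(1-c)^H+2(H+m)^3\kappa.\qquad∎$$

For local rewards, a simpler argument covers parent sets whose size does not grow with $n$.

**Lemma 4.6:** *Suppose the tables are stationary and random, the rows of each CPT are identically distributed, and every parent set has exactly $k$ variables. Let $R$ be a convex combination of functions into $[0,1]$, each depending on at most $k'$ variables. Then for $H=1$,*
$$\mathbb E\Phi\le 1/T+O\big(\sqrt k\,e^{-pk/6}\big),$$
*with a constant depending only on $A,p,k'$.*

**Proof:** Let $\mathrm{osc}(g)$ be the range of $\mu g$ over product distributions $\mu$ whose marginals have all entries at least $p$. For $t\ge2$, the state $\mathbf x_t$ has such a law given the past. So $\Phi\le1/T+\mathrm{osc}(\Delta^1)$, where $\Delta^1=\max_aP_aR$.

Let $\tilde R$ be the average of $s$ terms of $R$, sampled independently according to their weights, and let $\tilde g=\max_aP_a\tilde R$. At each state, the mean of $|\tilde g-\Delta^1|$ over this sample is at most $\sqrt{A/s}$. Hence $\mathrm{osc}(\Delta^1)\le2\sqrt{A/s}+\mathbb E_{\tilde R}\,\mathrm{osc}(\tilde g)$.

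Fix $\tilde R$. The function $\tilde g$ involves at most $\Gamma=Ask'$ CPTs and $\Gamma k$ variables. By multilinearity in the marginals, the extremes of $\mu\tilde g$ are attained in a fixed set of at most $p^{-\Gamma k}$ distributions. The mean of $\mu\tilde g$ over the tables does not depend on $\mu$, because $\tilde g(\mathbf x)$ has the same law for all $\mathbf x$.

Changing one row changes $\mu\tilde g$ by at most the $\mu$-probability of its parent setting. Each such probability is at most $e^{-pk}$, so their squares sum to at most $\Gamma e^{-pk}$. The bounded differences inequality and the sub-Gaussian maximal inequality give
$$\mathbb E\,\mathrm{osc}(\tilde g)\le\Gamma\sqrt{2k\log(1/p)}\;e^{-pk/2}.$$
Take $s=\lceil e^{pk/3}\rceil$. ∎

### 4.4 Assembling the Algorithm

At depth $H=O(\log(1/\epsilon))$, sparse sampling [Kearns *et al.*, 1999] takes time quasi-polynomial in $1/\epsilon$. Recursive multilevel Monte Carlo makes this polynomial. That technique is known [Beck *et al.*, 2023; Syed and Wang, 2023], and we prove only the crude form that we need.

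**Lemma 4.7:** *Given the tables, a time, a state and $\xi\in(0,1)$, an action of expected gap at most $\xi$ can be found with $A^{O(H)}\xi^{-4}$ simulated transitions and reward evaluations.*

**Proof:** We define random estimates $F_{h,j}(t,\mathbf x)$ of $V_t^h(\mathbf x)$, with $F_{0,j}=F_{h,0}=0$. Let $h,j\ge1$. For each action $a$ and each $i=1,\dots,j$, average $8^{j-i}$ independent copies of
$$F_{h-1,i}(t+1,\mathbf y)-F_{h-1,i-1}(t+1,\mathbf y),\qquad\mathbf y\sim P_{t,a}(\cdot\mid\mathbf x).$$
Let $q_a$ be the sum of these $j$ averages, and put $F_{h,j}(t,\mathbf x)=R(\mathbf x)+\max_aq_a$.

With $\Lambda=5\sqrt A$, we claim that the root-mean-square error is at most $\Lambda^h2^{-j}$. This is clear if $h=0$ or $j=0$. Otherwise the means telescope, so by induction $q_a$ has bias at most $\Lambda^{h-1}2^{-j}$. Its variance is at most
$$\sum_{i=1}^j8^{i-j}\big(3\Lambda^{h-1}2^{-i}\big)^2\le18\Lambda^{2h-2}4^{-j}.$$
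Therefore
$$\mathbb E\max_a\big(q_a-P_{t,a}V_{t+1}^{h-1}(\mathbf x)\big)^2\le19A\Lambda^{2h-2}4^{-j}\le\Lambda^{2h}4^{-j},$$
which proves the claim.

The number of calls is at most $(5A)^h16^j$. This also follows by induction, since $1+2A\sum_i8^{j-i}(5A)^{h-1}16^i\le(5A)^h16^j$. Take $h=H+1$ and the least $j$ with $\Lambda^h2^{-j}\le\xi/2$, and return the action maximizing $q_a$. ∎

**Theorem 4.8:** *(Main Theorem) Fix $A$, $p$, $r$ and $k'$. There are a constant $C$ and an algorithm with the following property. Let $\epsilon,\delta\in(0,\frac12]$, and suppose that one of these conditions holds.*

- *(Stationary case) The tables are stationary and random. Either all parent sets share at least $C\log\frac{\log n}{\epsilon\delta}$ variables, or each has at least $C\log\frac n{\epsilon\delta}$ variables.*
- *(Periodic case) The tables are random, the graphs are arbitrary, and $L\ge C\log\frac n{\epsilon\delta}$.*
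- *(Local-reward case) The hypotheses of Lemma 4.6 hold with $k\ge C\log\frac1{\epsilon\delta}$.*
- *(Balanced case) The DBN-MDP is $r$-balanced.*

*The algorithm is given the graphs, the reward, $\epsilon$, $\delta$ and the applicable case. It follows a single trajectory from an arbitrary state. Its number of actions and its total computation time are polynomial in $\ell$, $1/\epsilon$ and $1/\delta$. With probability at least $1-\delta$ over the tables and the run, its actual average return is at least $U^*-\epsilon$.*

**Proof:** Let $\zeta=\epsilon\delta/100$ and $H=\lceil c^{-1}\log(1/\zeta)\rceil$, except that $H=1$ in the local-reward case. Let $T$ be the least multiple of $L$ that is at least $(H+m+1)/\zeta$.

For large enough $C$, the stationary hypothesis gives $\kappa\le\zeta/(H+m)^3$, and the periodic hypothesis gives $L\ge m+H$. So Lemma 4.5, or Lemma 4.6 in the local-reward case, gives $\mathbb E\Phi\le4\zeta$. By Markov's inequality, $\Phi\le\epsilon/8$ except with probability $\delta/3$. For such tables, (4) shows that every $(\epsilon/4)$-greedy policy has $T$-step return at least $U^*-\epsilon/2$ from every state.

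The algorithm first takes uniformly random actions for $T_0$ steps, where $L$ divides $T_0$. Let $k$ be the size of the largest parent set. At each time $t\ge2$, each row of $\theta_t$ is used with probability at least $p^k/A$, given everything before time $t$. Since $2^k\le\ell$, this probability is inverse-polynomial in $\ell$. The successive outcomes of a row are independent samples from it.

Put $\alpha=\epsilon/(16H^2n)$. By Chernoff bounds, a polynomial $T_0$ suffices to estimate all rows within total variation $\alpha$, except with probability $\delta/3$. Every estimated transition distribution is then within $n\alpha$ of the true one. By induction on the depth, the estimated values $P_{t,a}V_{t+1}^H$ are within $H^2n\alpha$ of the true values.

From then on, the algorithm chooses each action by applying Lemma 4.7 to the estimated model with $\xi=\epsilon/8$. In the true model its expected gap is at most $\epsilon/8+2H^2n\alpha=\epsilon/4$. Each choice takes polynomial time, because $A^{O(H)}$ is polynomial in $1/\zeta$.

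Run this policy for $J$ blocks of $T$ steps, with $J\ge8\epsilon^{-2}\log(3/\delta)$ and $JT\ge4T_0/\epsilon$. Each block has conditional expected average at least $U^*-\epsilon/2$. By the Azuma–Hoeffding inequality, the blocks together average at least $U^*-3\epsilon/4$, except with probability $\delta/3$. The first $T_0$ steps lower the overall average by at most $\epsilon/4$. ∎

We add several comments.

- **Cost of the conditions.** Any graph on sufficiently many variables can be enlarged to meet the stationary condition by adding common parents. This multiplies $\ell$ by a polynomial in $(\log n)/(\epsilon\delta)$. The periodic condition multiplies it by only $O(\log\frac n{\epsilon\delta})$.

- **Exceptional tables exist.** A deterministic DBN-MDP can read an assignment from its actions, evaluate a formula, and store the answer as its reward. Replace each bit by logarithmically many noisy copies, and read each block by majority vote [von Neumann, 1956]. For any fixed $p<1/2$, this simulates the original for polynomially many steps with tables of polynomial size. So approximating the optimal $T$-step return from a given state is NP-hard on graphs covered by the stationary case.

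- **Less randomness suffices.** The periodic proof uses only that the layers are independent and $0$-bounded. An adversary may choose all the tables, provided that each variable's output in each of the $L$ phases then receives an independent uniform cyclic shift.

- **The graphs can be learned.** If parent sets have at most $k$ variables, the test of Strehl *et al.* (2007) does this at an extra cost of $(n/p)^{O(k)}$. In the first phase, estimate the law of $X_i'$ given each setting of each set of at most $2k$ variables. Keep a $k$-set whose estimates move by at most $2\alpha$ whenever up to $k$ further variables are added. All sets containing the true parents are accurate to $\alpha$. So some set is kept, and any kept set is accurate to $3\alpha$.

- **The degree of the polynomial is large.** It grows with $1/c=2(Ae^B)^{40/p^2}$, which we have not tried to optimize.

## 5 Mixing Time Bounds Without Small Components

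The same lemmas bound mixing times in total variation. Say that a Markov chain is *$\epsilon$-mixed at time $t$* if its laws after $t$ steps from any two states are within total variation $\epsilon$. This implies the pointwise condition used by Kearns and Koller.

**Theorem 5.1:** *In an $r$-balanced DBN-MDP with any number $A$ of actions, every stationary policy is $\epsilon$-mixed at time*
$$m+\big\lceil 2(Ap^{-r})^{40/p^2}\log(1/\epsilon)\big\rceil.$$

**Proof:** Let $P_\pi$ be the policy's transition matrix. For every $g$, the function $P_\pi g$ lies between $\min_aP_ag$ and $\max_aP_ag$. By Lemma 4.4, $\mathrm{sp}(P_\pi^j\mathbf 1_E)\le(1-c)^j$ for every set $E$ of states. By Lemma 4.3, the law after $m$ steps from any state is tame. So the probabilities of $E$ after $m+j$ steps from two states differ by at most $(1-c)^j$. ∎

For fixed $A,p,r$ this bound is $O(\log(n/\epsilon))$, even if the graph is strongly connected and the policy reads every variable.

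Some power of $A$ is necessary. Take an odd number $d$ of bits, let the actions add arbitrary vectors in $\{0,1\}^d$, and flip each bit with a fixed probability $p<1/2$. This model is balanced. The policy that resets all bits to their majority value keeps that value for $e^{\Omega(d)}=A^{\Omega(1)}$ steps.

We turn to stationary random tables, for which slow mixing is atypical whenever the collision number is small.

**Theorem 5.2:** *Let the tables be stationary and random, and let $\pi$ be a stationary policy fixed before they are drawn. Put*
$$j=\Big\lceil c^{-1}\Big(n\log\frac1p+\log\frac2{\epsilon\delta}\Big)\Big\rceil,\qquad t=m+j+1.$$
*If $\kappa\le\epsilon\delta/t^2$, then with probability at least $1-\delta$ the policy is $\epsilon$-mixed at time $t$.*

**Proof:** Generate the process with masks, as in Lemma 4.5. The state after $t$ steps is $\omega_{t+1}\circ\mathbf y_{t+1}$. The state $\mathbf y_{t+1}$ arises from $\mathbf y_2$ through the $m+j$ layers given by $\omega_2,\dots,\omega_t$. By convexity and data processing, it suffices to bound, on average over these masks, the largest distance between the laws of $\mathbf y_{t+1}$ from two values of $\mathbf y_2$.

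A collision has probability at most $t^2\kappa/2\le\epsilon\delta/2$. Fix masks with no collision, so that the layers are independent. For a state $\mathbf z$, let $g_{\mathbf z}(\mathbf y)$ be the probability that the last $j$ steps lead from $\mathbf y$ to $\mathbf z$. Lemma 4.4 gives $\mathbb E\,\mathrm{sp}(g_{\mathbf z})\le(1-c)^j$.

Condition on the last $j$ layers and apply Lemma 4.3 to the first $m$. That lemma allows the starting state to depend on the layers, so
$$\mathbb E\Big[\max_{\mathbf y}\Pr(\mathbf y_{t+1}=\mathbf z\mid\mathbf y_2=\mathbf y)-\min_{\mathbf y}\Pr(\mathbf y_{t+1}=\mathbf z\mid\mathbf y_2=\mathbf y)\Big]\le(1-c)^j.$$
Summing over the at most $p^{-n}$ states $\mathbf z$ gives at most $\epsilon\delta/2$. The expected largest distance is thus at most $\epsilon\delta$, and Markov's inequality completes the proof. ∎

In particular, fix $A$ and $p$, and take any graph whose parent sets have at least $C\log\frac n{\epsilon\delta}$ variables, for a suitable constant $C$. For each fixed policy, all but a $\delta$ fraction of parameter settings are $\epsilon$-mixed after $O(n+\log\frac1{\epsilon\delta})$ steps. The bound in terms of strongly connected components can be exponential in $n$ on these graphs.

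## 6 Conclusions

The planner and the mixing time in DBN-E³ are both needed in the worst case. We have shown that both can be dropped for most parameter settings on a broad range of graphs, and for all balanced models. In these models a controller with few actions gains almost nothing by planning far ahead.

The main case left open is that of stationary random tables whose parent sets have a fixed size while $\epsilon$ tends to zero. There Lemma 4.6 reaches only accuracy $e^{-\Omega(k)}$, and rows are reused too often for masks to separate them. We also do not know whether the running time can be made polynomial in the number of actions, or whether our results for random tables extend to rewards chosen after the tables.
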